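# Cross-layer dependence in decorated graphons: minimax rates when the confounders are latent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two layers of a multiplex network can appear correlated only because both depend on the same unobserved node positions. We ask how weak a true dependence between layers can be and still be told apart from this confounding. For an $\alpha$-Hölder decorated graphon observed on $n$ nodes, the minimax rate for estimating the average conditional covariance between layers is $(\log n/n^3)^{\alpha/(2\alpha+1)}$ when $1/4<\alpha<1$, and $\log n/n$ when $\alpha=1$. The same quantity is the detection boundary for testing conditional independence of the layers. It is also the minimax rate for every non-affine polynomial functional of Lipschitz edge features, on any compact decoration space. For $1/4<\alpha<1$, this rate is polynomially faster than the minimax mean squared error for the graphon, and polynomially slower than what known node positions would allow. It is attained, without knowledge of $\alpha$, by unbiased block statistics on an undersmoothed network histogram.

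**Keywords:** Decorated graph, graphon, multiplex network, conditional independence, functional estimation, minimax rate.

## 1 Introduction

Decorated graphons [15] describe large networks whose edges carry types, weights or several layers of interaction. Each node has a latent position, and each pair of positions determines the law of an edge decoration. In a network with two layers, this law may or may not be a product. If it is a product, any overlap between the layers is explained by the nodes. If it is not, an edge in one layer carries information about the same edge in the other layer, beyond what its endpoints carry.

Dufour and Olhede [7] introduced a least-squares estimator of decorated graphons. For a fixed finite decoration space and Hölder exponent $\alpha$, its mean squared error is $O(n^{-2\alpha/(\alpha+1)}+\log n/n)$. They apply it to a network of diseases and find a mostly positive estimated correlation between the genotype and phenotype layers. However, a fitted block always pools edges with slightly different laws, and this alone can create correlation. We therefore ask: *what is the smallest cross-layer dependence that cannot be explained by unresolved latent structure?*

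Dependence between layers has been modelled through multiplex block models [3], edge coherence [6] and graphon information measures [21]. The closest work is by Sawaya and Olhede [19], who test edge-wise conditional independence block by block in a multiplex block model and explain why their motif approach is difficult to extend to graphons. With *observed* confounders, the expected conditional covariance is a standard object [17], and conditional independence testing is well studied [16, 20]. For estimating the whole matrix of edge probabilities, Gao et al. [9] showed that not observing the positions costs nothing when $\alpha<1$. We know of no minimax rate for cross-layer dependence in a nonparametric graphon model.

### 1.1 Summary of contributions

Substituting the estimator of [7] into the covariance guarantees an error of the order of its root mean squared error. A first-order bias correction would leave a remainder of the order of the mean squared error. For $\alpha<1$, both orders can be improved.

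- **An adaptive estimator.** We choose a partition by penalized least squares with Bessel's correction, and compute a U-statistic in each block. Continuous weights need no discretization (Theorem 3.1).
- **The rate for block models.** With $k$ blocks, the minimax rate is $\log k/n+k\sqrt{\log k}/n^{3/2}$. The second term is the geometric mean of the familiar clustering and nonparametric terms (Theorem 3.2).
- **The rate for Hölder graphons.** We give matching upper and lower bounds, including logarithms, for $\alpha>1/4$. When the positions are arbitrary, the bounds also match for $\alpha<1/4$ (Theorem 3.3).
- **Detection boundaries.** We find the separation rates for testing conditional independence against dependence of constant sign and of varying sign (Theorem 4.1).

Section 2 sets up the model. Section 3 treats estimation, Section 4 treats testing, and Section 5 lists what remains open. All proofs are in the Appendices.

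## 2 Background: Decorated Graphons and Their Functionals

Let $\mathcal K$ be a compact metric space, and equip the set $\mathcal P(\mathcal K)$ of probability measures with the Wasserstein distance $\mathcal W_1$. A *decorated graphon* is a symmetric measurable map $W:[0,1]^2\to\mathcal P(\mathcal K)$. Given latent positions $\xi_1,\dots,\xi_n$, we observe independent decorations
$$A_e\sim W(\xi_i,\xi_j)$$
for the $N=\binom n2$ pairs $e=\{i,j\}$. Unless stated otherwise, the $\xi_i$ are independent and uniform on $[0,1]$, as in [7].

**Assumption 1.** For some $\alpha\in(0,1]$ and $M>0$, the graphon belongs to the class $\mathcal H(\alpha,M)$ defined by
$$\mathcal W_1\big(W(x,y),W(x',y')\big)\le M\,(|x-x'|+|y-y'|)^\alpha .$$

For finite $\mathcal K$ with the discrete metric, $\mathcal W_1$ is half the $\ell_1$ distance. Both smoothness assumptions of [7] are thus covered. We write $\mathcal B_k$ for the class of decorated block models that are constant on the cells of the regular $k\times k$ grid.

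### 2.1 Polynomial Functionals

Let $\iota$ be a Lipschitz map from $\mathcal K$ into the unit ball of a real Hilbert space $\mathbb H$. For finite $\mathcal K$, the one-hot encoding is the natural choice. Put
$$X_e=\iota(A_e),\qquad \theta_e=\mathbb E[X_e\mid\xi].$$

**Assumption 2.** The functional of interest is $F(\mu)=\Phi(\int\iota\,d\mu)$, where $\Phi:\mathbb H\to\mathbb R$ is a continuous polynomial of degree at most $m$, with $m\ge2$. Moreover, $F$ is not affine on $\mathcal P(\mathcal K)$.

This assumption is in force throughout. Its second part excludes only a trivial case, since an affine functional is estimated at rate $1/n$ by an average over edges.

For two binary layers, $\mathcal K=\{0,1\}^2$, and the covariance of the layers is
$$\gamma(\mu)=\mu_{11}\mu_{00}-\mu_{10}\mu_{01}.$$
Both $\gamma$ and $\gamma^2$ satisfy Assumption 2. For two weighted layers, $\mathcal K=[0,1]^2$, and the assumption holds for the covariance of the weights. It also holds for the Hilbert–Schmidt independence criterion with Gaussian kernels, which has degree four and vanishes exactly on product measures [10].

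### 2.2 Estimation Objective

In analogy with value estimation in [7], our target is
$$\Psi=\frac1N\sum_{i<j}F\big(W(\xi_i,\xi_j)\big)=\frac1N\sum_e\Phi(\theta_e).$$
For a class $\mathcal F$ of graphons, the minimax risk is
$$\mathcal R_n(\mathcal F)=\inf_{\widetilde\Psi}\ \sup_{W\in\mathcal F}\ \mathbb E|\widetilde\Psi-\Psi|,$$
where $\widetilde\Psi$ ranges over functions of $A$ alone. We write $\mathcal R_n^{\rm fix}(\mathcal F)$ when the positions are instead deterministic and unknown, and the supremum also runs over $\xi\in[0,1]^n$.

The letters $c$ and $C$ denote positive constants that may depend on the fixed parameters of a statement, but never on $n$, $k$, $W$ or $\xi$.

## 3 Inference of Cross-Layer Dependence

### 3.1 Construction of the Estimator

For $2\le k\le n$, let $\mathcal Z_k$ be the set of partitions of the nodes into at most $k$ groups, each containing at least $m+1$ nodes. A partition $z\in\mathcal Z_k$ divides the pairs into at most $k^2$ *blocks*, according to the groups of their endpoints. Every block $B$ has $|B|\ge m$. We write $\bar X_B$ and $\bar\theta_B$ for block averages.

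Let $\phi:\mathbb H^m\to\mathbb R$ be the symmetric function, affine in each argument, with $\phi(p,\dots,p)=\Phi(p)$. Let $U_B$ be the average of $\phi(X_{e_1},\dots,X_{e_m})$ over all tuples of distinct pairs in $B$. Define
$$\widehat\Psi_z=\frac1N\sum_B|B|\,U_B,\qquad V_z=\frac1N\sum_B\frac{|B|}{|B|-1}\sum_{e\in B}\|X_e-\bar X_B\|^2 .$$
When $F=\gamma$, the statistic $U_B$ is the unbiased sample covariance of the two layers in $B$. The criterion $V_z$ is the least-squares criterion of [7] for blocks, with Bessel's correction. Put
$$\rho_k=\frac{\log k}{n}+\frac{k\sqrt{\log k}}{n^{3/2}} .$$
For a constant $\kappa>0$, our estimator is
$$\widehat\Psi=\widehat\Psi_{\hat z},\qquad(\hat k,\hat z)\in\operatorname*{argmin}_{2\le k\le n,\ z\in\mathcal Z_k}\ \{V_z+\kappa\rho_k\}.\tag{1}$$
Selecting a model for a quadratic functional by a penalty on the scale of its fluctuations is an idea of Laurent and Massart [14].

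### 3.2 Properties of the Estimator

The heterogeneity that a partition leaves unresolved is
$$D_z=\frac1N\sum_B\sum_{e\in B}\|\theta_e-\bar\theta_B\|^2 .$$
We also need the linear term $\Lambda=N^{-1}\sum_e\langle\nabla\Phi(\theta_e),X_e-\theta_e\rangle$, which satisfies $\mathbb E[\Lambda^2\mid\xi]\le C/n^2$.

**Theorem 3.1.** *There is an absolute constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$ and $n\ge m+1$. For every $W$ and every $\xi$, with conditional probability at least $1-C2^{-n}$,*
$$D_{\hat z}+|\widehat\Psi-\Psi-\Lambda|\le C\min_{2\le k\le n}\ \min_{z\in\mathcal Z_k}\ (D_z+\rho_k).$$
*The right-hand side also bounds $\mathbb E[\,|\widehat\Psi-\Psi|\mid\xi\,]$.*

The term $\rho_k$ cannot be improved.

**Theorem 3.2.** *Fix $\delta>0$, and let $k\to\infty$ with $k\le n^{1-\delta}$. Then*
$$\mathcal R_n(\mathcal B_k)\asymp\frac{\log k}{n}+\frac{k\sqrt{\log k}}{n^{3/2}},$$
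*and the estimator (1) attains this rate.*

The minimax mean squared error for the matrix of a binary block model is $\log k/n+k^2/n^2$ [9]. In Theorem 3.2, the term $k^2/n^2$ is replaced by $\{(\log k/n)(k^2/n^2)\}^{1/2}$. The U-statistics remove the mean contribution of the noise in the $k^2$ blocks. What remains is its fluctuation, maximized over $k^n$ partitions.

For Hölder graphons, define
$$r_n=\Big(\frac{\log n}{n^3}\Big)^{\frac{\alpha}{2\alpha+1}}+\frac{\log n}{n}+n^{-2\alpha}.$$
The first term dominates for $1/4\le\alpha<1$, the second for $\alpha=1$, and the third for $\alpha<1/4$.

**Theorem 3.3.** *Let $\alpha\in(0,1]$ and $M>0$.*

1. *The estimator (1) satisfies $\mathbb E[\,|\widehat\Psi-\Psi|\mid\xi\,]\le Cr_n$ for all $W\in\mathcal H(\alpha,M)$ and all $\xi$.*
2. *If $\alpha>1/4$, then $\mathcal R_n(\mathcal H(\alpha,M))\asymp r_n$.*
3. *If $\alpha\ne1/4$, then $\mathcal R^{\rm fix}_n(\mathcal H(\alpha,M))\asymp r_n$.*

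For $1/4<\alpha<1$, the bound is optimized by about $(n^3/\log n)^{1/(4\alpha+2)}$ groups. This is polynomially more than the $n^{1/(\alpha+1)}$ groups used to estimate a finitely decorated graphon. The resulting partition has $D_{\hat z}\le Cr_n$, so nodes can be grouped more accurately than their edge probabilities can be estimated. The rate does not depend on the decoration space.

The next proposition isolates the cost of not observing the positions.

**Proposition 3.4.** *If $\xi$ is observed, some estimator has risk at most $C(n^{-1}+n^{-2\alpha})$, uniformly over $\mathcal H(\alpha,M)$ and over $\xi$.*

| | Exponent for $1/4<\alpha<1$ | $\alpha=1/3$ | $\alpha=1/2$ | $\alpha=3/4$ |
|---|---|---|---|---|
| Mean squared error for the matrix [7, 9] | $2\alpha/(\alpha+1)$ | $1/2$ | $2/3$ | $6/7$ |
| Error for $\Psi$, latent positions | $3\alpha/(2\alpha+1)$ | $3/5$ | $3/4$ | $9/10$ |
| Error for $\Psi$, observed positions (upper bound) | $\min(2\alpha,1)$ | $2/3$ | $1$ | $1$ |

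*Table 1. Exponents of $1/n$ for finite $\mathcal K$, ignoring logarithms.*

Throughout this range, hiding the positions is free for estimating the whole matrix, yet costs a power of $n$ for estimating the single number $\Psi$.

## 4 Testing Conditional Independence of Layers

Let $\mathcal K=\{0,1\}^2$ and $\gamma_W(x,y)=\gamma(W(x,y))$. The layers are conditionally independent given the positions exactly when $\gamma_W\equiv0$. Within $\mathcal H(\alpha,M)$, consider the hypotheses
$$H_0:\ \gamma_W\equiv0,\qquad H_1(\rho):\ \gamma_W\ge0\ \text{ and }\iint\gamma_W\ge\rho,\qquad H_2(\rho):\ \iint\gamma_W^2\ge\rho .$$
The marginal graphons of the two layers are unknown under all three. The *total error* of a test is the sum of its worst-case type I and type II error probabilities.

**Theorem 4.1.** *Let $1/4<\alpha\le1$ and $j\in\{1,2\}$. There are constants $0<c<C$ such that:*

1. *thresholding the estimator (1), with $F=\gamma^j$, gives a test of $H_0$ against $H_j(Cr_n)$ whose total error tends to $0$;*
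2. *every test of $H_0$ against $H_j(cr_n)$ has total error at least $1-o(1)$.*

This answers the question of the Introduction. A positive covariance of average size $cr_n$ can be imitated by conditionally independent layers, and one of average size $Cr_n$ cannot. If the covariance may change sign, the critical root mean square size is $\sqrt{r_n}$.

**Remark.** The statement for $H_2$ also holds for weighted layers, with the Hilbert–Schmidt independence criterion in place of $\gamma^2$. The upper bound has the same proof. The lower bound uses only the weights $0$ and $1$, on which that criterion is a positive multiple of $\gamma^2$.

## 5 Discussion

Cross-layer dependence can be measured more precisely than the decorated graphon itself, and the limit on that precision comes from the search over node partitions.

Three questions remain open. First, for uniform positions and $\alpha\le1/4$, we have no lower bound matching $r_n$. Random positions produce a few unusually close pairs of nodes, which an estimator might exploit. Second, for fixed positions at $\alpha=1/4$, our bounds are $n^{-1/2}$ and $n^{-1/2}(\log n)^{1/6}$. Third, (1) is a combinatorial optimization problem, like the estimator of [7]. Our guarantees concern its global minimizer, and we do not know whether $r_n$ is attainable in polynomial time for $\alpha>1/4$.

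## Appendix A. Proofs of the Main Theorems: Upper Bounds

In Appendices A and B we condition on $\xi$, except where its distribution is explicitly used. The concentration lemmas are proved in Appendix B.

### A.1 Proof of Theorem 3.1

Let $\widehat\Psi^0_z$ be the statistic $\widehat\Psi_z$ built from $\Phi_0(p)=\|p\|^2$ and $\phi_0(p,p')=\langle p,p'\rangle$. For any $b\ge2$ vectors $x_e$ with mean $\bar x$,
$$\sum_e\|x_e\|^2-\frac1{b-1}\sum_{e\ne f}\langle x_e,x_f\rangle=\frac b{b-1}\sum_e\|x_e-\bar x\|^2 .$$
Applying this identity in each block, first to the $X_e$ and then to the $\theta_e$, gives
$$V_z=\frac1N\sum_e\|X_e\|^2-\widehat\Psi^0_z,\qquad D_z\le\frac1N\sum_e\|\theta_e\|^2-\mathbb E\widehat\Psi^0_z\le2D_z .$$

Work on the event where Lemma B.2 holds for both $\Phi_0$ and $\Phi$. Use $C\sqrt{D_z\rho_k}\le D_z/2+C^2\rho_k/2$. We obtain an absolute constant $C_0$ and a random variable $V^*$, not depending on $(k,z)$, such that
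$$\tfrac12D_z-C_0\rho_k\le V_z-V^*\le3D_z+C_0\rho_k\qquad\text{for all }k\text{ and }z\in\mathcal Z_k .$$
Take $\kappa_0=C_0+1$. By (1), for all $k$ and $z\in\mathcal Z_k$,
$$\tfrac12D_{\hat z}+\rho_{\hat k}\le3D_z+(\kappa+C_0)\rho_k .$$

Lemma B.1 gives $|\mathbb E\widehat\Psi_z-\Psi|\le CD_z$ for every $z$. Together with Lemma B.2, this yields $|\widehat\Psi-\Psi-\Lambda|\le C(D_{\hat z}+\rho_{\hat k})$, which proves the first claim. The second follows because $\widehat\Psi$ and $\Psi$ are bounded and $\mathbb E|\Lambda|+2^{-n}\le C/n\le C\rho_k$. $\square$

### A.2 Approximation by Blocks

**Lemma A.1.** *For $W\in\mathcal H(\alpha,M)$, any $\xi$ and any $2\le k\le n$, some $z\in\mathcal Z_k$ depending only on $\xi$ satisfies $D_z\le C(k^{-2\alpha}+n^{-1})$.*

*Proof.* Sort the nodes by position and cut them into consecutive runs of between $m+1$ and $2m+1$ nodes. Let $w_i$ be the length of the interval spanned by the run containing $i$. Then $\sum_iw_i\le2m+1$.

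Divide $[0,1]$ into $k$ equal intervals, and assign each run to the interval containing its leftmost point. This defines $z\in\mathcal Z_k$. If $x_i$ is the left end of the interval assigned to $i$, then $|\xi_i-x_i|\le1/k+w_i$.

The vector $\int\iota\,dW(x_i,x_j)$ is constant on each block, and the block mean minimizes the sum of squared deviations. Since $\iota$ is Lipschitz,
$$D_z\le Ck^{-2\alpha}+\frac Cn\sum_iw_i^{2\alpha}.$$
If $\alpha\le1/2$, the last term is at most $Cn^{-2\alpha}\le Ck^{-2\alpha}$ by Jensen's inequality. If $\alpha>1/2$, it is at most $C/n$ because $w_i\le1$. $\square$

### A.3 Consequences

*Theorem 3.2, upper bound.* By a Chernoff bound, all $k$ true groups have at least $m+1$ nodes, except with probability at most $ke^{-n/(8k)}=o(1/n)$. The true partition then lies in $\mathcal Z_k$ and has $D_z=0$. Apply Theorem 3.1.

*Theorem 3.3, part 1.* By Theorem 3.1 and Lemma A.1, the risk is at most $C\min_k(k^{-2\alpha}+\rho_k)$. For $\alpha\ge1/4$, take
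$$k_n=\big\lfloor(n^3/\log n)^{1/(4\alpha+2)}\big\rfloor .\tag{2}$$
For $\alpha<1/4$, take $k=n$. In both cases $k^{-2\alpha}+\rho_k\le Cr_n$.

*Proposition 3.4.* Use $\widehat\Psi_z$ with the partition of Lemma A.1 for $k=n$. By Lemma B.1, its bias is at most $CD_z$ and its variance is at most $C(N+n^2)/N^2\le C/n^2$.

*Theorem 4.1, part 1.* Since $nr_n\to\infty$, Theorem 3.1 and Lemma A.1 give a constant $C'$ such that $\mathbb P(|\widehat\Psi-\Psi|>C'r_n)\to0$ uniformly over $\mathcal H(\alpha,M)$. Reject when $\widehat\Psi>C'r_n$.

Under $H_0$ we have $\Psi=0$. Under $H_j(5C'r_n)$, the variable $\Psi$ is a U-statistic in $\xi$ whose kernel lies in $[0,1]$ and has mean $I\ge5C'r_n$. Its variance is at most $2I/n$ [11], so $\mathbb P(\Psi<I/2)\le8/(nI)\to0$. Both error probabilities therefore vanish. $\square$

## Appendix B. Concentration Inequalities

Write $\varepsilon_e=X_e-\theta_e$. For a block $B$ of size $b\ge m$, define
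$$R_B=b\,\{U_B-\Phi(\bar\theta_B)\}-\sum_{e\in B}\langle\nabla\Phi(\bar\theta_B),\varepsilon_e\rangle .$$
We use the standard inequalities of Hoeffding, Bernstein and McDiarmid [5].

**Lemma B.1.** *For all $x\ge0$, we have $\mathbb P\{|R_B|>C(1+x)\}\le e^{-x}$. Moreover,*
$$\Big|\,b\,\mathbb EU_B-\sum_{e\in B}\Phi(\theta_e)\Big|\le C\sum_{e\in B}\|\theta_e-\bar\theta_B\|^2 .$$

*Proof.* The value $\Phi(\bar X_B)$ is the average of $\phi(X_{e_1},\dots,X_{e_m})$ over all tuples in $B^m$. At most a fraction $m^2/b$ of these tuples contain a repetition, so $|U_B-\Phi(\bar X_B)|\le C/b$. Taylor's formula for $\Phi$ at $\bar\theta_B$ then gives
$$|R_B|\le C\Big(1+\frac1b\Big\|\sum_{e\in B}\varepsilon_e\Big\|^2\Big).$$
The norm on the right has expectation at most $\sqrt b$, and changing one $X_e$ alters it by at most $2$. By McDiarmid's inequality, it exceeds $\sqrt b+\sqrt{2bx}$ with probability at most $e^{-x}$. This proves the first claim.

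By independence, $\mathbb EU_B$ is the average of $\phi(\theta_{e_1},\dots,\theta_{e_m})$ over distinct tuples. Expand $\phi$ at $(\bar\theta_B,\dots,\bar\theta_B)$. The linear terms average to zero, because each $e_l$ is uniform on $B$. The remainder is at most $C\sum_l\|\theta_{e_l}-\bar\theta_B\|^2$. Hence
$$b\,|\mathbb EU_B-\Phi(\bar\theta_B)|\le C\sum_{e\in B}\|\theta_e-\bar\theta_B\|^2 .$$
Expanding $\Phi$ gives the same bound for $|\sum_{e\in B}\Phi(\theta_e)-b\,\Phi(\bar\theta_B)|$. $\square$

**Lemma B.2.** *With probability at least $1-C2^{-n}$, simultaneously for all $2\le k\le n$ and $z\in\mathcal Z_k$,*
$$|\widehat\Psi_z-\mathbb E\widehat\Psi_z-\Lambda|\le C\big(\rho_k+\sqrt{D_z\rho_k}\big).$$

*Proof.* For fixed $z$,
$$N(\widehat\Psi_z-\mathbb E\widehat\Psi_z-\Lambda)=\sum_B(R_B-\mathbb ER_B)+\sum_B\sum_{e\in B}\langle\nabla\Phi(\bar\theta_B)-\nabla\Phi(\theta_e),\varepsilon_e\rangle .$$
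The first sum has at most $k^2$ independent centred terms, which are uniformly sub-exponential by Lemma B.1. The terms of the second sum are independent, centred, and bounded by $C\|\theta_e-\bar\theta_B\|$.

By the inequalities of Bernstein and Hoeffding, the right-hand side is at most
$$C\big(k\sqrt x+x+\sqrt{ND_zx}\big)$$
in absolute value, with probability at least $1-4e^{-x}$. Take $x=2n\log k$. Since $|\mathcal Z_k|\le k^n$, the total failure probability is at most $\sum_{k\ge2}4k^{-n}\le C2^{-n}$. $\square$

## Appendix C. Proofs of the Main Theorems: Lower Bounds

We hide a pattern of signs in the graphon and show that it cannot be detected, using the second moment method [12]. The scale $\log k/n$ is known from community detection [1]. Thresholds of geometric-mean type are known for clustering Gaussian mixtures [2, 8]. Here the rows and the columns of the pattern are both latent, and we need the total variation distance to vanish at the exact logarithmic order.

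### C.1 A Hidden Pattern

Let $u_1,\dots,u_n,v_1,\dots,v_n$ be uniform labels in $\{1,\dots,h\}$. Let $s_1,\dots,s_n,t_1,\dots,t_n$ be uniform signs, and let $Q$ be a random $h\times h$ matrix of signs. All these are independent. Put
$$q_{ij}=s_it_jQ_{u_iv_j},\qquad q_G=\prod_{(i,j)\in G}q_{ij}\quad\text{for }G\subseteq[n]^2 .$$

**Proposition C.1.** *For every $\delta>0$ there is $c_0>0$ with the following property. Let $h\to\infty$ through powers of two, with $h\le n^{1-\delta}$. One can choose the law of $Q$, and an event $\mathcal E$ depending only on the labels, so that $\mathbb P(\mathcal E)\to1$ and*
$$S(\beta):=\sum_{G\subseteq[n]^2}\beta^{|G|}\,\mathbb E[q_G\mid\mathcal E]^2\longrightarrow1\qquad\text{for }\beta=c_0\rho_h .$$

The proof is in Appendix D. We now turn the pattern into a kernel on $[0,1]^2$.

Let $k\to\infty$ with $k\le n^{1-\delta}$, and let $h$ be the power of two with $4h\le k<8h$. Then $\rho_h\asymp\rho_k$. Cut $[0,1]$ into $k$ equal cells. Give the first $4h$ cells all possible combinations of a *side* (left or right), a label $u(x)\in\{1,\dots,h\}$ and a sign $s(x)$. The other cells have no side.

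The *amplitude* $a(x)$ equals $1$ in the block model case. In the Hölder case, it is the tent function that equals $1$ at the centre of each cell and $0$ at its ends. Define
$$g_Q(x,y)=g_Q(y,x)=a(x)a(y)s(x)s(y)Q_{u(x)u(y)}$$
when $x$ is on the left and $y$ is on the right, and $g_Q=0$ elsewhere. This kernel has three properties:

- $g_Q^2$ depends only on sides and amplitudes;
- $\iint g_Q^2\ge1/72$;
- in the Hölder case, $g_Q$ is bounded by $1$ and is $2k$-Lipschitz, so its $\alpha$-Hölder constant is at most $2k^\alpha$.

**Lemma C.2.** *For each pair $e=\{i,j\}$, let $\mu_e$ be a probability measure and $\eta_e$ a function, both depending only on sides and amplitudes. Suppose that $\int\eta_e\,d\mu_e=0$ and $\eta_e^2\le c_0\rho_h$. Let $P_0$ be the law of $A$ when the edges have conditional laws $\mu_e$. Let $P_1$ be its law, averaged over $Q$, when they have conditional laws $\{1+g_Q(\xi_i,\xi_j)\eta_e\}\mu_e$. Then $\|P_0-P_1\|_{\rm TV}\to0$.*

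*Proof.* Condition on all sides and amplitudes. The labels and signs of the nodes that have a side remain independent and uniform. Add unused labels and signs so that each side has $n$ of them. Conditioning further on $\mathcal E$ changes $P_1$ by $o(1)$ in total variation.

The likelihood ratio is then the expectation over $q$ of $\prod_e\{1+q_e\,a(\xi_i)a(\xi_j)\eta_e(A_e)\}$, where $e$ runs over left–right pairs. Let $q'$ be an independent copy of $q$, also conditioned on $\mathcal E$. The second moment of the likelihood ratio under $P_0$ equals
$$\mathbb E\prod_e(1+\beta_eq_eq'_e)=\sum_G\mathbb E[q_G\mid\mathcal E]^2\prod_{e\in G}\beta_e,\qquad\beta_e=a(\xi_i)^2a(\xi_j)^2\int\eta_e^2\,d\mu_e .$$
This is at most $S(c_0\rho_h)=1+o(1)$, uniformly in the sides and amplitudes. $\square$

Below we take $\epsilon^2=c_1\rho_k$, with $c_1$ a sufficiently small constant. In the Hölder case, we take $k=k_n$ from (2) if $1/4<\alpha<1$, and $k=\lfloor n^{1/3}\rfloor$ if $\alpha=1$. Then $k\le n^{1-\delta}$ for some $\delta>0$, and
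$$\epsilon^2\asymp r_n,\qquad\epsilon k^\alpha\le C\sqrt{c_1}.\tag{3}$$

### C.2 Proof of Theorems 3.2 and 3.3

Since $F$ is not affine, its restriction to some segment $[\mu_0,\mu_1]$ of $\mathcal P(\mathcal K)$ has nonzero second derivative at some interior point $\mu$. The density $\eta=d(\mu_1-\mu_0)/d\mu$ is bounded and has mean zero under $\mu$. The polynomial $f(x)=F((1+x\eta)\mu)$ has $f''(0)\ne0$. We compare
$$W_0\equiv\mu\qquad\text{with}\qquad W_Q=(1+\epsilon g_Q\eta)\,\mu .$$
In the block model case, these graphons lie in $\mathcal B_k$. In the Hölder case, they lie in $\mathcal H(\alpha,M)$ by (3). By Lemma C.2, the two laws of $A$ are at total variation distance $o(1)$.

Under $W_0$ we have $\Psi=f(0)$. Under $W_Q$, writing $g_e=g_Q(\xi_i,\xi_j)$,
$$\Psi-f(0)=\frac{\epsilon f'(0)}N\sum_eg_e+\frac{\epsilon^2f''(0)}{2N}\sum_eg_e^2+O(\epsilon^3).\tag{4}$$
The node signs make the $g_e$ centred and uncorrelated, so the first term is $O_P(\epsilon/n)=o_P(\epsilon^2)$. Also $N^{-1}\sum_eg_e^2=\iint g_Q^2+o_P(1)$. Hence $|\Psi-f(0)|\ge2c\epsilon^2$ with probability tending to one.

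For any estimator, the event $\{|\widetilde\Psi-f(0)|<c\epsilon^2\}$ has the same probability under both laws, up to $o(1)$. Under one of them, the error is therefore at least $c\epsilon^2$ with probability at least $1/2-o(1)$. This proves Theorem 3.2 and part 2 of Theorem 3.3. Since $\mathcal R_n^{\rm fix}\ge\mathcal R_n$, it also proves part 3 for $\alpha>1/4$.

For $\alpha\le1/4$ we use the standard fixed-design argument, as in [18]. Put $\xi_i=(i-1/2)/n$ and let $a$ be the tent function on $n$ cells. Set $g_Q(x,y)=a(x)a(y)Q_{\lceil nx\rceil\lceil ny\rceil}$, where $Q$ is symmetric with independent uniform signs on and above the diagonal. With $\epsilon=c_1n^{-\alpha}$, the graphon $W_Q$ lies in $\mathcal H(\alpha,M)$. After averaging over $Q$, the edges are independent with law exactly $\mu$. Now (4), with $g_e^2=1$, gives $\mathcal R_n^{\rm fix}\ge cn^{-2\alpha}$. $\square$

### C.3 Proof of Theorem 4.1, Part 2

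Code the two layers as $(\omega_1,\omega_2)\in\{-1,1\}^2$. All graphons below lie in $\mathcal H(\alpha,M)$ by (3).

For $j=1$, consider the mass functions
$$W_Q=\tfrac14(1+\epsilon g_Q\omega_1)(1+\epsilon g_Q\omega_2),\qquad W_*=\tfrac14(1+\epsilon^2g_Q^2\,\omega_1\omega_2).$$
Every $W_Q$ satisfies $H_0$. The graphon $W_*$ depends only on sides and amplitudes, and $\gamma_{W_*}=\epsilon^2g_Q^2/4$, so it satisfies $H_1(cr_n)$. Since $\omega_1+\omega_2=0$ unless $\omega_1\omega_2=1$,
$$\frac{W_Q}{W_*}=1+g_Q\,\frac{\epsilon(\omega_1+\omega_2)}{1+\epsilon^2g_Q^2}.$$
Lemma C.2 applies, so every test has total error at least $1-o(1)$.

For $j=2$, compare the uniform law, which satisfies $H_0$, with $\frac14(1+\epsilon g_Q\omega_1\omega_2)$. The latter has covariance $\epsilon g_Q/4$ and satisfies $H_2(cr_n)$ for every $Q$. Lemma C.2 applies again. $\square$

## Appendix D. Auxiliary Result: Proof of Proposition C.1

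The function $S$ is nondecreasing, and $S\ge1$ because of the term $G=\emptyset$. It suffices to prove $S\le1+o(1)$ in each of two ranges of $h$.

### D.1 Few Labels: $h\le\sqrt{n\log n}$

In this range $\rho_h\le C\log h/n$. Put $\lambda=n\beta$ and choose $c_0$ so that $28\lambda\le\log h$. Identify the labels with $\mathbb F_2^d$, where $h=2^d$. Let $Q_{uv}=(-1)^{\langle u,v\rangle}$ be the Hadamard matrix, and let $\mathcal E$ be the sure event.

View $G$ both as a bipartite graph and as a matrix over $\mathbb F_2$, of rank $r$. For independent uniform $x,y\in\mathbb F_2^n$, we have $\mathbb E(-1)^{x^\top Gy}=2^{-r}$. Applying this to each of the $d$ coordinates of the labels, and averaging over the signs, gives
$$\mathbb Eq_G=h^{-r}\,\mathbf 1\{\text{all degrees of }G\text{ are even}\}.$$

Let $\mathcal G_{p,r}$ be the set of graphs with even degrees, rank $r$ and exactly $p$ non-isolated vertices. Each has at least $p$ edges. A matrix of rank $r$ is determined by the rows and columns passing through a nonsingular $r\times r$ submatrix. A member of $\mathcal G_{p,r}$ is therefore specified by its $p$ vertices, a subset of them, and at most $rp$ entries. For $\beta\le y\le1$, it follows that
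$$\sum_{G\in\mathcal G_{p,r}}\beta^{|G|}\le\Big(\frac\beta y\Big)^p\sum_{G\in\mathcal G_{p,r}}y^{|G|}\le\Big(\frac\beta y\Big)^p\binom{2n}p2^p(1+y)^{rp}\le\frac{(4\lambda/y)^p}{p!}\,e^{yrp}.$$

Take $y=\min(1,24\lambda/p)$, which is at least $\beta$ because $p\le2n$. Then $e^{yrp}\le e^{24\lambda r}$. The first factor is either $(4\lambda)^p/p!$ or $(p/6)^p/p!\le2^{-p}$. Summing over $p\ge1$ and $r\ge1$ gives
$$S(\beta)-1\le2e^{4\lambda}\sum_{r\ge1}\big(e^{24\lambda}h^{-2}\big)^r\le\frac4h\to0 .$$

### D.2 Many Labels: $\sqrt{n\log n}<h\le n^{1-\delta}$

Let $Q$ have independent uniform entries, and put $\ell=2n/h$. Let $\mathcal E$ be the event that no label occurs more than $\ell$ times among the $u_i$, or more than $\ell$ times among the $v_j$. Then $\mathbb P(\mathcal E^c)\le2he^{-\ell/6}\to0$. All expectations below are conditional on $\mathcal E$, and primes denote an independent copy. The row variables and the column variables remain independent.

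In this range $\rho_h\le2h\sqrt{\log n}/n^{3/2}$. By monotonicity, we may take
$$\beta^2=\frac{\tau\log n}{n\ell^2},\qquad\tau=16c_0^2 .$$
Taking $\tau\le1/16$, we have for large $n$
$$n^\delta\le\ell\le2\sqrt{n/\log n}\le h,\qquad\beta^2\ell^4\le\tfrac14 .\tag{5}$$

**Step 1: comparison with a determinant.** Define $n\times h$ matrices by $Z_{ia}=s_i\mathbf 1\{u_i=a\}$ and $Y_{ja}=t_j\mathbf 1\{v_j=a\}$. Put
$$\Sigma=ZZ^\top\otimes YY^\top,\qquad\Delta=\Sigma-I .$$
These matrices are indexed by $[n]^2$. They satisfy $\operatorname{tr}\Sigma=n^2$, $\|\Delta\|\le\ell^2$ and $\|\Sigma\|_F\le n\ell$.

For a multi-index $\nu$, let $H_\nu(\Delta)$ be the derivative $\partial^\nu\exp(x^\top\Delta x/2)$ at $x=0$. When $\nu$ is the indicator of a set $G$, this is the sum of $\prod\Delta_{ef}$ over all ways of splitting $G$ into pairs $\{e,f\}$. It therefore equals $\pi_G\prod_{(i,j)\in G}s_it_j$, where $\pi_G$ counts the splittings that only join entries with the same label pair $(u_i,v_j)$.

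The average of $q_G$ over $Q$ is $\mathbf 1\{\pi_G\ge1\}\prod_{(i,j)\in G}s_it_j$. The product of signs is independent of the labels and has mean $0$ or $1$. Hence $0\le\mathbb Eq_G\le\mathbb EH_G(\Delta)$. Adding the nonnegative terms from all other multi-indices gives
$$S(\beta)\le\sum_\nu\frac{\beta^{|\nu|}}{\nu!}\{\mathbb EH_\nu(\Delta)\}^2=\mathbb E\sum_\nu\frac{\beta^{|\nu|}}{\nu!}H_\nu(\Delta)H_\nu(\Delta')=\mathbb E\det(I-\beta^2\Delta\Delta')^{-1/2}.\tag{6}$$
The last equality is the formula for the inner product of two Gaussian functions in Bargmann's space [4]. For fixed $\Delta$ and $\Delta'$, both sides equal the expectation of $\exp\{\beta(\zeta^\top\Delta\zeta+\bar\zeta^\top\Delta'\bar\zeta)/2\}$ for a standard complex Gaussian vector $\zeta$. The formula requires $\beta\|\Delta\|<1$ and $\beta\|\Delta'\|<1$, which hold by (5).

**Step 2: bounding the determinant.** Let $\lambda_i$ be the possibly complex eigenvalues of $\Delta\Delta'$. Since $\beta^2|\lambda_i|\le1/4$, expanding the logarithm gives
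$$-\tfrac12\log\det(I-\beta^2\Delta\Delta')\le\tfrac12\beta^2\{\operatorname{tr}(\Sigma\Sigma')-n^2\}+\beta^4\sum_i|\lambda_i|^2 .\tag{7}$$

Write $\Delta=|\Delta|^{1/2}J|\Delta|^{1/2}$ with $J$ orthogonal. The $\lambda_i$ are also the eigenvalues of $J|\Delta|^{1/2}\Delta'|\Delta|^{1/2}$. Put $\Xi=\Sigma+I$, so that $|\Delta|\preceq\Xi$ and $-\Xi'\preceq\Delta'\preceq\Xi'$. Schur's inequality and these two order relations yield
$$\sum_i|\lambda_i|^2\le\operatorname{tr}(|\Delta|\Delta'|\Delta|\Delta')\le\operatorname{tr}(\Xi\Delta'\Xi\Delta')\le\|\Xi^{1/2}\Xi'\Xi^{1/2}\|_F^2 .$$
We have $\|\Xi^{1/2}\Sigma'\Xi^{1/2}\|_F=\|\Sigma'^{1/2}\Xi\Sigma'^{1/2}\|_F$. Two applications of the triangle inequality therefore give
$$\|\Xi^{1/2}\Xi'\Xi^{1/2}\|_F\le\|\Sigma'^{1/2}\Sigma\Sigma'^{1/2}\|_F+\|\Sigma'\|_F+\|\Xi\|_F\le\big\{\operatorname{tr}[(\Sigma\Sigma')^2]\big\}^{1/2}+3n\ell .$$

Introduce the overlap matrices $O_1=Z^\top Z'$ and $O_2=Y^\top Y'$, and put $T_a=\|O_a\|_F^2-n$. Then $\|O_a\|\le\ell$. The nonzero eigenvalues of $\Sigma\Sigma'$ are the nonzero squared singular values of $O_1\otimes O_2$. Thus
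$$\operatorname{tr}(\Sigma\Sigma')=(n+T_1)(n+T_2),\qquad\operatorname{tr}[(\Sigma\Sigma')^2]\le\|O_1\|^2\|O_2\|^2\operatorname{tr}(\Sigma\Sigma').$$
By (5), we have $2\beta^2\|O_1\|^2\|O_2\|^2\le1/2$ and $\beta^4n^2\ell^2=\tau^2(\log n)^2/\ell^2\to0$. The right-hand side of (7) is consequently at most
$$\beta^2\big|(n+T_1)(n+T_2)-n^2\big|+2\beta^4n^2\|O_1\|^2\|O_2\|^2+o(1),$$
which is at most
$$\sum_{a=1}^2\Big\{\beta^2\big(n|T_a|+T_a^2\big)+\beta^4n^2\|O_a\|^4\Big\}+o(1),$$
with a deterministic $o(1)$ term.

The two summands are independent and identically distributed. Write $O=O_1$ and $T=T_1$. By (6) and the Cauchy–Schwarz inequality, it remains to prove
$$\mathbb E\exp\big(2\beta^4n^2\|O\|^4\big)\to1,\qquad\mathbb E\exp\big\{2\beta^2(n|T|+T^2)\big\}\to1 .\tag{8}$$

**Step 3: the operator norm.** We have $O=\sum_i\sigma_i\mathbf e_{u_i}\mathbf e_{u_i'}^\top$, where the $\sigma_i=s_is_i'$ are independent uniform signs. We use the following bound from [22]. For fixed $h\times h$ matrices $E_i$ with $\|\sum_iE_iE_i^\top\|\le\ell$ and $\|\sum_iE_i^\top E_i\|\le\ell$,
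$$\mathbb P\Big(\Big\|\sum_i\sigma_iE_i\Big\|\ge x\Big)\le2h\,e^{-x^2/(2\ell)} .$$
Applied conditionally on the labels, it gives $\mathbb P(\|O\|>\ell^{3/4})\le2he^{-\sqrt\ell/2}$.

The first exponent in (8) equals $2\tau^2(\log n)^2(\|O\|/\ell)^4$. The first expectation is therefore at most
$$\exp\{2\tau^2(\log n)^2/\ell\}+2h\exp\{2\tau^2(\log n)^2-\sqrt\ell/2\}\to1 .$$

**Step 4: label collisions.** Let $n_{aa'}=\#\{i:u_i=a,\ u_i'=a'\}$ and $\Gamma=\sum_{a,a'}n_{aa'}(n_{aa'}-1)$. Since
$$T=\sum_{i\ne j}\sigma_i\sigma_j\mathbf 1\{u_i=u_j,\ u_i'=u_j'\},$$
we have $|T|\le\Gamma\le n\ell$ and $\mathbb ET^2=2\,\mathbb E\Gamma$.

Fix $u$, and remove the conditioning on $u'$ at the cost of a factor $2$. For each $a$, the counts $(n_{aa'})_{a'}$ are then multinomial with at most $\ell$ trials, independently over $a$. This gives $\mathbb E\Gamma\le2\ell^2$.

Let $0\le x\le x_0:=\log\ell/(2\ell)$. For $2\le j\le\ell$ we have $xj\le\frac12\log j$, and so $e^{xj(j-1)}-1\le xj^2j^{j/2}$. As $\ell\le h$,
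$$\mathbb E\,e^{xn_{aa'}(n_{aa'}-1)}\le1+x\sum_{j\ge2}\frac{(\ell/h)^j}{j!}\,j^{2+j/2}\le1+C_1x\,\frac{\ell^2}{h^2},$$
where $C_1$ is an absolute constant. Multinomial counts are negatively associated [13]. In particular, the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of their expectations. Taking the product over the $h^2$ counts gives
$$\mathbb E\,e^{x\Gamma}\le2\exp(C_1x\ell^2),\qquad0\le x\le x_0 .\tag{9}$$

Choose $c_0$ so small that $16\tau\le\delta$ and $8C_1\tau<\delta$. We split the second expectation in (8) into three parts.

*On $\{\Gamma>n\}$,* the exponent is at most $4\beta^2n\ell\,\Gamma\le x_0\Gamma/2$. By (9), this part is at most
$$e^{-x_0n/2}\,\mathbb Ee^{x_0\Gamma}\le2\exp\{-x_0(n/2-C_1\ell^2)\}.$$
This tends to $0$, because $\ell^2=o(n)$ and $x_0n\to\infty$.

*On $\{\Gamma\le n,\ |T|>\ell^{3/2}\}$,* the exponent is at most $4\beta^2n\Gamma$. The event has probability at most $4/\ell$ by Chebyshev's inequality. For large $n$ we have $8\beta^2n\le x_0$. The Cauchy–Schwarz inequality and (9) then bound this part by $(8n^{8C_1\tau}/\ell)^{1/2}$, which tends to $0$.

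*On $\{\Gamma\le n,\ |T|\le\ell^{3/2}\}$,* the exponent is at most $4\beta^2n\ell^{3/2}=4\tau\log n/\sqrt\ell$, which tends to $0$. This part is at most $1+o(1)$.

Both limits in (8) hold, and Proposition C.1 follows. $\square$
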